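# Short Proofs for the Minimum Substring Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MINIMUM SUBSTRING COVER we are given $n$ strings of length at most $m$, where $m\ge2$, and non-negative weights on their substrings. We seek a lightest set of substrings from which each input string can be assembled using at most $\ell$ pieces. We give short proofs of the approximation and hardness theorems of Hermelin, Rawitz, Rizzi and Vialette. The main observation is that the problem is a hitting set problem whose sets are both small and few. Their size gives the ratio $\binom m2+1$ for every $\ell$. Their number gives, with high probability, the ratio $O(m+\log n)$ for every fixed $\ell$. Direct arguments of a few lines handle the sharper bounds for $\ell=2$, and for $\ell=\infty$ with weights that are monotone under taking substrings.

## 1 Introduction

The best understood covering problem asks for a lightest set of elements meeting each of $N$ given sets. It has two textbook approximations. If the sets have at most $K$ elements each, the local-ratio method of Bar-Yehuda and Even [3] achieves ratio $K$. In general, sampling from a fractional solution achieves ratio $O(\log N)$. This paper uses these two arguments to explain the approximability of a covering problem on strings.

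For a set $S$ of non-empty strings, let $\mathcal C(S)$ be the set of their non-empty substrings. An *$\ell$-factorization* of $s$ is a way of writing $s=c_1\cdots c_p$ with $p\le\ell$, and the non-empty strings $c_i$ are its *pieces*. A set $C$ *$\ell$-covers* $s$ if it contains all pieces of some $\ell$-factorization of $s$.

> MINIMUM SUBSTRING COVER
>
> **Instance:** Strings $S$, weights $w:\mathcal C(S)\to\mathbb Q_{\ge0}$, and an integer $\ell\ge2$.
>
> **Solution:** An *$\ell$-cover*, meaning a set $C\subseteq\mathcal C(S)$ that $\ell$-covers each $s\in S$.
>
> **Measure:** $w(C)=\sum_{c\in C}w(c)$, to be minimized.

*Example 1.* For $S=\{ab,ba,abba\}$, the set $\{ab,ba\}$ is a 2-cover. The set $\{a,b\}$ is a 4-cover but not a 3-cover.

We write $n=|S|$, $m=\max_{s\in S}|s|$, and OPT for the optimal weight. We assume $m\ge2$, since otherwise $S$ is the only cover. The unrestricted case $\ell=\infty$ is the same as $\ell=m$. In $O$-bounds, $\log n$ means $\max\{1,\ln n\}$. A weight function is *proper* if no string is lighter than one of its prefixes or suffixes.

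The main result of Hermelin, Rawitz, Rizzi and Vialette [8, Theorems 2 and 3] consists of four polynomial-time approximation ratios:

- $\binom{m+1}2-1$ for every $\ell$;
- $m$ for $\ell=\infty$ and proper weights;
- $m-1$ for $\ell=2$;
- $O(\log n\cdot m^{(\ell-1)^2/\ell})$, with high probability.

They obtain the first three from three versions of a recursive algorithm, each of which repairs its solution as the recursion unwinds. For the fourth they round a linear program and couple the rounding with three auxiliary families of random variables. This extends work on multicolored subgraphs by Konwar *et al.* [9] and Hajiaghayi *et al.* [7]. Canzar *et al.* [5] later gave a flow formulation for exact computation. They also showed that pricing in the program of [8] is NP-hard when $\ell$ is unbounded, and we use that program only for fixed $\ell$.

We prove all four guarantees without a repair step or a coupling. The first and fourth follow from one description of the obstructions to covering a string, apart from the case $\ell=2$ of the fourth, where prefixes and suffixes are simply sampled separately. The second needs no algorithm, because the alphabet already achieves it. The third takes one random threshold. Our arguments use the structure of strings, so they do not give the extension to multicolored hypergraphs mentioned in [8].

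Several ideas are borrowed. Describing obstructions by distance labels and taking a union bound over them is due to Bhattacharyya and Makarychev [4], who did this for directed spanners. The loop in Lemma 3 is that of [3]. Complementary thresholds, as in Lemma 5, are a classical device for covers of multipartite hypergraphs (see [1]). The sum-of-squares estimate in Lemma 7 comes from [7, 9], and we claim no novelty for the resulting bound. The linear program is that of [8], and our reduction is a trimmed version of theirs.

Section 2 gives a short proof of the hardness theorem of [8] and is independent of the rest. Section 3 describes the obstructions and proves the first two guarantees. Section 4 proves the other two.

## 2 Lower Bounds on Approximation

We use three known results on minimum-cardinality vertex cover in a hypergraph $H=(V,E)$. It is NP-hard to approximate

- within $c\ln|E|$, for some $c>0$ [10];
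- within $k-1-\varepsilon$ when all edges have size $k$, for all fixed $k\ge3$ and $\varepsilon>0$ [6];
- within some constant greater than 1 in graphs of maximum degree 3 [2].

Assume that $H$ has no isolated vertices, and let $k\ge2$ be its largest edge size. List the vertices of each edge $e$ as $v_1,\dots,v_k$, with repetitions if $|e|<k$, and put $s_e=v_1v_1v_2v_2\cdots v_kv_k$. Let $S_H=\{s_e:e\in E\}$ and $\ell=2k-1$. Call a string *long* if it has at least two letters.

**Lemma 1.** *If $T$ is a vertex cover of $H$, then $V\cup\{vv:v\in T\}$ is an $\ell$-cover of $S_H$. If $C$ is an $\ell$-cover of $S_H$, then the first letters of its long strings form a vertex cover of $H$.*

*Proof.* For $v\in T\cap e$, split $s_e$ into one piece $vv$ and $2k-2$ letters. Conversely, since $|s_e|>\ell$, every $\ell$-factorization of $s_e$ has a long piece, and that piece starts with a vertex of $e$. ∎

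**Theorem 1.** *MINIMUM SUBSTRING COVER is NP-hard to approximate*

- *within $c\ln n$ for some $c>0$, and within $\lfloor m/2\rfloor-1-\varepsilon$ for all fixed $m\ge6$ and $\varepsilon>0$;*
- *within some constant greater than 1 when $m=4$, $\ell=3$, and either $w(c)=1$ for all $c$ or $w(c)=|c|$ for all $c$.*

*Proof.* Give letters weight 0 and long strings weight 1. By Lemma 1 the reduction preserves approximation ratios, with $n=|E|$ and $m=2k$. For odd $m$, add a string of $m$ copies of a new letter, with all its substrings of weight 0. This proves the first item. (For $m<6$ its second bound is below 1 and asserts nothing.)

For the second item, let $H$ be a graph of maximum degree 3 with vertex cover number $\tau$, so that $|V|\le4\tau$. Take $S=S_H\cup V$, which forces every cover to contain $V$. Let $b\in\{1,2\}$ be the weight of a two-letter string. By Lemma 1, $\mathrm{OPT}\le|V|+b\tau$, and any 3-cover $C$ yields a vertex cover $T$ with $|V|+b|T|\le w(C)$. Hence $w(C)\le(1+\delta)\mathrm{OPT}$ implies $|T|\le(1+5\delta)\tau$. ∎

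## 3 Blockers and Local Ratio

A *blocker* of $s\in S$ is a set of substrings of $s$ that contains a piece of every $\ell$-factorization of $s$. Thus every $\ell$-cover meets every blocker.

Write $s(i,j]$ for the substring formed by letters $i+1,\dots,j$ of $s$. A *labeling* of $s$ is a map $d:\{0,\dots,|s|\}\to\{0,\dots,\ell+1\}$ with $d(0)=0$ and $d(|s|)=\ell+1$. To each labeling we attach the set

$$B(s,d)=\{\,s(i,j]\;:\;i<j,\ \ d(j)\ge d(i)+2\,\}.$$

**Lemma 2.** *Every $B(s,d)$ is a blocker of $s$. If $C$ does not $\ell$-cover $s$, then some $B(s,d)$ is disjoint from $C$ and has at most $\binom m2+1$ elements. In polynomial time we can either confirm that $C$ $\ell$-covers $s$ or find such a blocker.*

*Proof.* Along the at most $\ell$ pieces of a factorization, $d$ rises by $\ell+1$ in total. So it rises by at least 2 across some piece, and that piece lies in $B(s,d)$.

Given $C$, draw an arc $i\to j$ whenever $s(i,j]\in C$. Let $d(j)$ be the distance from $0$ to $j$, truncated at $\ell+1$, as computed by breadth-first search. Then $C$ fails to $\ell$-cover $s$ exactly when $d(|s|)=\ell+1$, that is, when $d$ is a labeling. Every arc has $d(j)\le d(i)+1$, so $B(s,d)\cap C=\emptyset$.

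To bound the size, note that each $j$ with $0<j<|s|$ supplies its own pair of positions that contributes nothing to $B(s,d)$. If $d(j)\le\ell$, take the last arc of a shortest path to $j$. Otherwise take $(j,|s|)$. At most $\binom{|s|+1}2-(|s|-1)=\binom{|s|}2+1$ pairs remain. ∎

*Example 2.* If $s=abc$, $\ell=2$ and $C=\{a,b,c\}$, then $d=(0,1,2,3)$ and $B(s,d)=\{ab,bc,abc\}$.

Since these blockers are small, the plain local-ratio loop applies.

**Lemma 3.** *An $\ell$-cover of weight at most $\big(\binom m2+1\big)\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Keep residual weights $r$, initially equal to $w$, and let $Z=\{c:r(c)=0\}$. While $Z$ fails to $\ell$-cover some string, take the blocker disjoint from $Z$ given by Lemma 2, and subtract its least residual weight from all its members. Each round enlarges $Z$, so after at most $|\mathcal C(S)|$ rounds $Z$ is an $\ell$-cover.

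Suppose that round $t$ subtracts $\varepsilon_t$ on the blocker $B_t$. Let $K=\binom m2+1$, and let $C^*$ be an optimal $\ell$-cover. Members of $Z$ have lost all their weight, and $C^*$ meets every $B_t$. Hence

$$w(Z)=\sum_t\varepsilon_t|Z\cap B_t|\le K\sum_t\varepsilon_t\le K\sum_t\varepsilon_t|C^*\cap B_t|\le K\,w(C^*).\qquad∎$$

**Lemma 4.** *If $\ell=\infty$ and $w$ is proper, the set $\Sigma$ of letters occurring in $S$ is a cover of weight at most $m\cdot\mathrm{OPT}$.*

*Proof.* Clearly $\Sigma$ is a cover. Each letter $a\in\Sigma$ occurs in some member $c$ of an optimal cover. It is a prefix of a suffix of $c$, so $w(a)\le w(c)$. Charge $a$ to $c$. No $c$ is charged more than $m$ times. ∎

Together the two lemmas give the first two guarantees.

**Theorem 2.** *For $m\ge2$, MINIMUM SUBSTRING COVER has deterministic polynomial-time approximations with ratio*

- *$\binom m2+1\le\binom{m+1}2-1$ for every $\ell$;*
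- *$m$ for $\ell=\infty$ and proper weights.*

## 4 Rounding the Linear Program

Let $\ell$ be fixed, and let $\mathcal F(s)$ be the set of $\ell$-factorizations of $s$. Since $|\mathcal F(s)|\le m^{\ell-1}$, the following program can be solved in polynomial time:

$$
\begin{aligned}
\min\quad&\textstyle\sum_{c\in\mathcal C(S)}w(c)x_c\\
\text{s.t.}\quad&\textstyle\sum_{f\in\mathcal F(s)}y_f\ge1&&s\in S,\\
&\textstyle\sum_{f\in\mathcal F(s):\,c\in f}y_f\le x_c&&s\in S,\ c\in\mathcal C(S),\\
&x,y\ge0.
\end{aligned}
$$

Fix an optimal solution $(x,y)$. Its value is at most OPT, because an $\ell$-cover together with one factorization of each string gives a 0/1 solution. Every blocker $B$ of $s$ satisfies

$$x(B):=\sum_{c\in B}x_c\ \ge\ \sum_{c\in B}\ \sum_{f\in\mathcal F(s):\,c\in f}y_f\ \ge\ \sum_{f\in\mathcal F(s)}y_f\ \ge\ 1.\tag{1}$$

We first round by thresholds.

**Lemma 5.** *A 2-cover of weight at most $(m-1)\mathrm{OPT}$ can be found deterministically in polynomial time.*

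*Proof.* For $\theta\in(0,1)$ let

$$C_\theta=\Big\{c:|c|<m,\ x_c\ge\tfrac{\theta}{m-1}\Big\}\cup\Big\{c:|c|=m,\ x_c\ge1-\theta\Big\}.$$

Suppose that $C_\theta$ does not 2-cover $s$. From each of the $|s|$ factorizations of $s$ choose a piece outside $C_\theta$. These pieces form a blocker $B$. If $|s|<m$, then $x(B)<\theta<1$. If $|s|=m$, then $B$ consists of $s$ and at most $m-1$ shorter strings, so $x(B)<(1-\theta)+\theta=1$. Both cases contradict (1), so $C_\theta$ is a 2-cover.

For uniformly random $\theta$, each $c$ lies in $C_\theta$ with probability at most $(m-1)x_c$. The expected weight is therefore at most $(m-1)\mathrm{OPT}$. The membership of each $c$ changes at most once as $\theta$ grows, so we can list all the sets $C_\theta$ and return the lightest. ∎

*Remark.* Lemma 5 also fills a gap in the preliminary version of [8]. Take $S=\{ab\}$ with $w(a)=w(b)=2$ and $w(ab)=3$. The algorithm $\mathrm{LR}_2$, as printed there, returns $\{b,ab\}$, of weight 5. The optimum is 3, and the claimed ratio is $m-1=1$.

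We next round by sampling. Given $\mu>0$, let $P$ contain each $c\in\mathcal C(S)$ independently with probability $\min\{1,\mu x_c\}$, and let $Q$ be an independent copy of $P$. Both estimates below use the inequality $1-\min\{1,z\}\le e^{-z}$ for $z\ge0$.

**Lemma 6.** *For $s\in S$, the probability that $P$ does not $\ell$-cover $s$ is at most $(\ell+2)^me^{-\mu}$.*

*Proof.* By (1), $P$ misses a given blocker $B$ with probability at most $e^{-\mu x(B)}\le e^{-\mu}$. By Lemma 2, if $P$ does not $\ell$-cover $s$, then it misses one of the at most $(\ell+2)^m$ blockers $B(s,d)$. ∎

**Lemma 7.** *For $\ell=2$ and $s\in S$, the probability that $P\cup Q$ does not 2-cover $s$ is at most $e^{-\mu^2/m}$.*

*Proof.* For $1\le i\le|s|$, let $y_i$ be the value of the factorization whose first piece has length $i$. Let $A_i$ be the event that its first piece is in $P$ and its second piece, if any, is in $Q$. Different $i$ involve different prefixes and different suffixes, so these events are independent. Each piece $c$ of the $i$-th factorization has $x_c\ge y_i$, so $\Pr[A_i]\ge\min\{1,\mu^2y_i^2\}$. Hence no $A_i$ occurs with probability at most $\exp(-\mu^2\sum_iy_i^2)$. Finally, $\sum_iy_i\ge1$ gives $\sum_iy_i^2\ge1/m$ by Cauchy–Schwarz. ∎

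We can now state the remaining guarantees.

**Theorem 3.** *For $m\ge2$, MINIMUM SUBSTRING COVER has polynomial-time approximations with ratio*

- *$m-1$ for $\ell=2$, deterministically;*
- *$O(\sqrt{m\log n})$ for $\ell=2$, and $O(m+\log n)$ for every fixed $\ell\ge3$, with high probability;*
- *$O(\log n\cdot m^{(\ell-1)^2/\ell})$ for every $\ell\ge2$, fixed or not, with high probability.*

*Proof.* The first item is Lemma 5. For the second, set

$$\mu=\big\lceil\sqrt{m\ln(4n)}\,\big\rceil\ \text{ if }\ell=2,\qquad \mu=\big\lceil m\ln(\ell+2)+\ln(4n)\big\rceil\ \text{ if }\ell\ge3.$$

By Lemmas 6 and 7 and a union bound over $S$, the set $P\cup Q$ fails to be an $\ell$-cover with probability at most $1/4$. Its expected weight is at most $2\mu\,\mathrm{OPT}$, so by Markov's inequality its weight exceeds $8\mu\,\mathrm{OPT}$ with probability at most $1/4$. Run $t$ independent trials and keep the lightest outcome that is an $\ell$-cover. With probability at least $1-2^{-t}$, this gives an $8\mu$-approximation.

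For the third item, the exponent $(\ell-1)^2/\ell$ equals $1/2$ for $\ell=2$ and $4/3$ for $\ell=3$, so the second item applies. For $\ell\ge4$ the exponent exceeds 2, so Theorem 2 applies. ∎

*Remark.* The factor $\log n$ in the third item can be lowered to $\log^{1/\ell}n$. For $\ell\ne3$ this is already shown. For $\ell=3$, take the lighter of the covers from Theorem 2 and the second item, and use $\min\{m^2,\log n\}\le m^{4/3}\log^{1/3}n$. As we recall it, the journal version of [8] states the bound in this form.
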